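# Polyhedral Risk Measures and the Nested Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask to what extent an integrable process and its filtration are determined by the values of all coherent multiperiod polyhedral risk measures. These are optimal values of linear stochastic programs with one scalar dynamic equation per stage. For every horizon $T\ge 3$ they fail to determine the nested distribution, or even the martingale property. For $T=3$ we describe exactly what they determine. We then show that the loss is confined to the end of the horizon. Two processes with equal risk values have the same nested distribution over the first $T-1$ periods if one of them is a finite scenario tree, which is sharp, and over the first $T-11$ periods in general. Consequently, once eleven idle periods are appended, convergence of all these risk values is equivalent to convergence in the nested distance of order one.

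**Key words.** stochastic programming, polyhedral risk measure, nested distribution, nested distance, scenario tree, geometric quantile

**AMS subject classifications.** 90C15, 91G70, 60B10

## 1. Introduction

The distribution of an integrable random variable can be recovered from its Conditional-Value-at-Risk at all levels. In dynamic models, the role of the distribution is taken by the nested distribution [13], which also records how information arrives. The Conditional-Value-at-Risk is generalized by the multiperiod polyhedral risk measures of Eichhorn and Römisch [7]. This paper asks whether these risk measures determine the nested distribution. The answer tells us which features of a process an approximating scenario tree has to reproduce.

One direction is well understood. Optimal values of convex multistage programs are, under Lipschitz assumptions, continuous in the nested distance [13, 14]. Programs involving polyhedral risk measures are stable in terms of a filtration distance [8].

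In the converse direction, the nested distribution is characterized by the adapted functions of Hoover and Keisler [11, 3] and by higher rank signatures [5]. For processes with their natural filtrations, the corresponding topology is the coarsest one that makes all optimal stopping values continuous [2]. Time consistent risk measures that depend only on the nested distribution were recently described in [4].

The test families in [2, 5, 11] admit general nonlinear functions of the path or products of conditional expectations. Polyhedral risk measures are much more rigid. The process enters only as the right-hand side of one scalar equation per stage, and all costs after the first stage are convex and positively homogeneous. Even adding two such programs doubles the number of equations, so the usual Stone–Weierstrass argument is not available. To our knowledge, the separating power of this class has not been studied.

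Section 2 provides the definitions and some auxiliary programs. In section 3 we show that polyhedral risk measures see the conditional quantiles of the last period only one level at a time. This yields indistinguishable trees for every horizon $T\ge3$ and a complete invariant for $T=3$. In section 4 we prove that exactly one period is lost for finite trees, and at most eleven for arbitrary integrable processes, however large $T$ is. We do not claim that eleven is optimal. Section 5 draws the consequences for convergence in the nested distance.

## 2. Polyhedral risk measures and nested distributions

A *process* $z$ of horizon $T\ge2$ consists of a probability space $(\Omega,\mathcal F,\mathbb P)$, a filtration $(\mathcal F_t)_{t=1}^T$ with $\mathcal F_1=\{\emptyset,\Omega\}$, and real random variables $z_t\in L_1(\mathcal F_t)$. It is a *scenario tree* if $\Omega$ is finite. We write $z_{\le t}=(z_1,\dots,z_t)$, and $|\cdot|$ denotes the Euclidean norm.

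**Definition 2.1** (see [7, Definition 3.7 and Theorem 3.9]). *The class $\mathcal R_T$ consists of the functionals*

$$
\rho(z)=\inf\Big\{\mathbb E\sum_{t=1}^T\langle c_t,y_t\rangle\ \Big|\ y_t\in L_1(\mathcal F_t;Y_t),\ \sum_{\tau=0}^{t-1}\langle w_{t,\tau},y_{t-\tau}\rangle=z_t\ \ (t=1,\dots,T)\Big\}\tag{2.1}
$$

*with nonrandom vectors $c_t,w_{t,\tau}$, a polyhedron $Y_1$, and polyhedral cones $Y_2,\dots,Y_T$, subject to the following conditions:*

(i) *complete recourse: $\langle w_{t,0},Y_t\rangle=\mathbb R$ for all $t$;*

(ii) *dual feasibility: for some $u\in\mathbb R^T$ and all $t$, $c_t+\sum_{r\ge t}u_rw_{r,r-t}\in-Y_t^*$, where $Y_t^*$ is the polar cone.*

*The subclass $\mathcal C_T$ consists of those that are coherent on every filtered space, i.e., nonincreasing, convex, positively homogeneous, and such that $\rho(z_1+c,\dots,z_T+c)=\rho(z)-c$. We write $z\sim\tilde z$ if $\rho(z)=\rho(\tilde z)$ for all $\rho\in\mathcal C_T$.*

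Throughout, $z$ and $\tilde z$ are processes of horizon $T$, possibly on different spaces. Every random object attached to $z$ comes with a counterpart attached to $\tilde z$, and assumptions apply to both unless stated otherwise. A number or a distribution *agrees* if it equals its counterpart.

For a random variable $\xi$ with values in a Polish space, we iterate conditional laws by setting

$$N_1(\xi):=\mathcal L(\xi),\qquad N_t(\xi):=N_{t-1}\big(\mathcal L(\xi\,|\,\mathcal F_t)\big).$$

The *nested distribution of the first $n$ periods* is $N_{n-1}(z_{\le n})$. It carries the same information as the object in [13]; cf. [4, section 2.3]. Two consequences of the definition will be used freely. First, $N_t(\xi)$ determines $N_t(\phi(\xi))$ for Borel $\phi$. Second, if $\eta$ is $\mathcal F_t$-measurable, then $N_{t-1}(\eta,\mathcal L(\xi|\mathcal F_t))$ determines $N_t(\eta,\xi)$.

### 2.1. Auxiliary programs

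A *gauge* is a finite nonnegative sublinear function. Given $1\le t\le T$ and $m\ge0$, let $H_r\subseteq\mathbb R^{t+m}$ be the subspace on which the first $r-1$ coordinates vanish. We denote by $\mathcal J(t,m)$ the class of functionals

$$
J(x)=\inf\Big\{\mathbb E\sum_{r=1}^t\sigma_r(a_r)\ \Big|\ a_r\in L_1(\mathcal F_r;H_r),\ s+\sum_{r=1}^ta_r=(z_{\le t},x)\Big\}
$$

of $x\in L_1(\mathcal F_t;\mathbb R^m)$, where $\sigma_r$ is a gauge on $H_r$ and $s\in\mathbb R^{t+m}$. The counterpart of $J$ uses the same $\sigma_r$ and $s$. For $m=0$, $J$ is a number.

**Lemma 2.2.** *Let $J\in\mathcal J(t,m)$.*

(i) *$J$ is finite, nonnegative, and Lipschitz on $L_1$, with a constant depending only on $\sigma_t$.*

(ii) *If $A$ is invertible, then $x\mapsto J(Ax+b+Cz_{\le t})$ is in $\mathcal J(t,m)$ for all $b,C$.*

(iii) *For $L\ge0$, the map $(x,u)\mapsto J(x)+L\,\mathbb E|u|$ is in $\mathcal J(t,m+\dim u)$.*

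(iv) *If $t<T$, $m\ge1$, and $\sigma$ is a gauge on $\mathbb R^m$, then $\mathcal J(t+1,m-1)$ contains*

$$x\mapsto\inf_{y\in L_1(\mathcal F_t;\mathbb R^m)}\big\{J(y)+\mathbb E\,\sigma((z_{t+1},x)-y)\big\}.$$

*Proof.* For (i), note that the program is feasible because $z$ is adapted, and absorb a change of $x$ into $a_t$. For (ii), the automorphism $S(y,x)=(y,Ax+Cy)$ preserves $H_1,\dots,H_t$, so we may use the gauges $\sigma_r\circ S$ and the vector $S^{-1}(s-(0,b))$. For (iii), add $L$ times the norm of the new coordinates to each gauge. For (iv), take $\sigma_{t+1}=\sigma$. ∎

**Proposition 2.3.** *If $z\sim\tilde z$, then $z_1=\tilde z_1$ and every $J\in\mathcal J(T,0)$ agrees.*

*Proof.* Write $u_{[r]}$ for the orthogonal projection of $u\in\mathbb R^T$ onto $H_r$. Let $u$ belong to the unit simplex, let $P_1=\{u\}$, and let $P_r\subseteq H_r\cap\mathbb R_+^T$ be polytopes containing $u_{[r]}$. Consider

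$$\rho_P(z)=\inf\Big\{\mathbb E\sum_{r}\max_{\lambda\in P_r}\langle-\lambda,a_r\rangle\ \Big|\ a_r\in L_1(\mathcal F_r;H_r),\ \sum_ra_r=z\Big\}.$$

This is of the form (2.1), with the epigraphs of the stage costs as cones $Y_r$. Complete recourse holds, and $u$ is dual feasible. Monotonicity follows from $P_r\subseteq\mathbb R^T_+$, and translation invariance follows by shifting $a_1$. Hence $\rho_P\in\mathcal C_T$. If all $P_r$ are singletons, then $\rho_P(z)=-\langle u,\mathbb Ez\rangle$. Thus $\mathbb Ez$ agrees, and in particular $z_1=\tilde z_1$.

Now let $\sigma_2,\dots,\sigma_T$ be gauges that are support functions of polytopes $Q_r\subseteq H_r$. For $b\in\mathbb R^{T-1}$ put

$$v(b)=\inf\Big\{\mathbb E\sum_{r\ge2}\sigma_r(a_r)\ \Big|\ a_r\in L_1(\mathcal F_r;H_r),\ (z_1,b)+\sum_{r\ge2}a_r=z\Big\}.$$

The function $v$ is finite and convex, so it is determined by $\varphi(\beta)=\inf_b\{\langle\beta,b\rangle+v(b)\}$. Let $\hat\beta=(-\sum_i\beta_i,\beta)\in\mathbb R^T$.

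If $\hat\beta_{[r]}\notin Q_r$ for some $r\ge 2$, there is $a\in H_r$ with $\sigma_r(a)<\langle\hat\beta,a\rangle$. Moving large multiples of $a$ from $(z_1,b)$ to $a_r$ shows that $\varphi(\beta)=-\infty$ for both processes. Otherwise let $\bar u=(1/T,\dots,1/T)$, and take $P_1=\{\bar u-\varepsilon\hat\beta\}$ and $P_r=\bar u_{[r]}-\varepsilon Q_r$. For small $\varepsilon>0$ these sets are admissible, and

$$\rho_P(z)=-\langle\bar u,\mathbb Ez\rangle+\varepsilon\hat\beta_1z_1+\varepsilon\varphi(\beta).$$

Hence $\varphi$ agrees, and so do $v$ and $J=\inf_b\{\sigma_1((z_1,b)-s)+v(b)\}$.

Finally, every gauge is a decreasing limit of polyhedral gauges. The general case follows by monotone convergence and an interchange of infima. ∎

### 2.2. Passing to earlier stages

A *cost function* on $\mathbb R^g$ is a nonnegative random function $W$ with $W(0)\in L_1$ and a nonrandom Lipschitz constant.

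**Definition 2.4.** *A cost function $W$ on $\mathbb R^g$ is $(t,p)$-matched if*

$$\inf\{J(x,0)+\mathbb EW(x):x\in L_1(\mathcal F_t;\mathbb R^g)\}\tag{2.2}$$

*agrees for all $J\in\mathcal J(t,g+p)$. A random vector $\eta\in L_1(\mathcal F_t;\mathbb R^m)$ is $t$-matched if $J(\eta)$ agrees for all $J\in\mathcal J(t,m)$.*

The value (2.2) is continuous along decreasing sequences of cost functions. It changes by at most $\mathbb E\sup_x|W(x)-W'(x)|$ when $W$ is replaced by $W'$.

**Lemma 2.5.**

(i) *If $W(x,u)$ is $(t,p)$-matched, so is $x\mapsto W(x,b+Cz_{\le t})$.*

(ii) *If $W$ is $(t,p)$-matched and $t\ge2$, then $W$ is $(t-1,p+1)$-matched.*

(iii) *If $\eta$ is $t$-matched, then $\mathcal L(z_{\le t},\eta)$ agrees. If also $t\ge2$, then $y\mapsto\sigma((z_t,\eta)-y)$ is $(t-1,0)$-matched for every gauge $\sigma$.*

*Proof.* (i) By Lemma 2.2(ii), (iii) we may add $L\,\mathbb E|u-b-Cz_{\le t}|$ to a functional $J$ of the other variables. If $L$ exceeds the Lipschitz constant of $W$, the choice $u=b+Cz_{\le t}$ is optimal.

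(ii) Let $J\in\mathcal J(t-1,1+g+p)$. We rescale its first variable and apply Lemma 2.2(iv). It follows that

$$\inf\big\{J(y)+L\,\mathbb E|(\varepsilon z_t,x,0)-y|+\mathbb EW(x):y\in L_1(\mathcal F_{t-1}),\ x\in L_1(\mathcal F_t)\big\}$$

agrees for $\varepsilon>0$, and hence for $\varepsilon=0$. Let $L$ exceed the sum of the Lipschitz constants of $J$ and $W$. Then the value at $\varepsilon=0$ is the infimum of $J(0,x,0)+\mathbb EW(x)$ over $x\in L_1(\mathcal F_{t-1})$. It remains to permute coordinates.

(iii) Take $\sigma_r=\langle\beta,\cdot\rangle^+$ for all $r$, where $\beta_t\ne0$. By subadditivity, $J(\eta)\ge\mathbb E\langle\beta,(z_{\le t},\eta)-s\rangle^+$. Equality is attained with $a_r=(z_r-s_r)(e_r-\beta_re_t/\beta_t)$ for $r<t$, where the $e_r$ are the unit vectors. Varying $s$ and $\beta$, the Cramér–Wold theorem gives the first claim. The second is Lemma 2.2(iv). ∎

Proposition 2.3 and part (ii), with $g=0$ and $W=0$, show that

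$$z\sim\tilde z\quad\Longrightarrow\quad 0\in\mathbb R^{T-n}\text{ is }n\text{-matched}\quad(1\le n\le T).\tag{2.3}$$

**Lemma 2.6.** *Let $G$ be an $\mathcal F_t$-measurable random finite convex function on $\mathbb R^k$ with an a.s. unique minimizer $X$. Assume $G(0)\in L_1$ and $G(x)\ge c|x|-R$, where $c>0$ and $R\in L_1$. Then $X\in L_1$, and for every Lipschitz functional $\Psi$ on $L_1(\mathcal F_t;\mathbb R^k)$,*

$$\inf_x\{\Psi(x)+\kappa\,\mathbb EG(x)\}=\kappa\,\mathbb EG(X)+\Psi(X)+o(1)\qquad(\kappa\to\infty).$$

*In particular, if the left-hand side agrees for all $\kappa>0$, then $\Psi(X)$ agrees.*

*Proof.* The minimizer is measurable [15, Theorem 14.37], and $c|X|\le G(0)+R$. Choosing $x=X$ gives the upper bound. If $L$ is a Lipschitz constant of $\Psi$, the error in the lower bound is at most $\mathbb E\Delta_\kappa$, where

$$\Delta_\kappa=\sup_{x\in\mathbb R^k}\{L|x-X|-\kappa(G(x)-G(X))\}\ge0.$$

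This decreases in $\kappa$, and $\Delta_{L/c}\le L|X|+(L/c)(R+G(0))$ is integrable. By convexity and uniqueness, for each $\delta>0$ there is a random $\gamma>0$ such that $G(x)-G(X)\ge\gamma|x-X|$ whenever $|x-X|\ge\delta$. Hence $\Delta_\kappa\to0$ a.s., and dominated convergence applies. ∎

**Corollary 2.7.** *Let $\eta$ be $t$-matched, $t\ge2$, and let $\sigma$ be a gauge vanishing only at $0$. If $y\mapsto\mathbb E[\sigma((z_t,\eta)-y)\,|\,\mathcal F_{t-1}]$ has an a.s. unique minimizer $X$, then $X$ is $(t-1)$-matched.*

*Proof.* Apply Lemma 2.5(iii) to $\kappa\sigma$, and Lemma 2.6 with $\Psi=J$. ∎

## 3. The last period

Let $T\ge3$, and let $q(u)$, $0<u<1$, be the lower quantile function of $\mathcal L(z_T|\mathcal F_{T-1})$. We define a random probability measure $\nu$ on $\mathbb R^3$ by

$$\nu(C)=\mathbb E\Big[\int_0^1 1_C(z_{T-1},u,q(u))\,du\ \Big|\ \mathcal F_{T-2}\Big].$$

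It records the conditional distribution of $(z_{T-1},q(u))$ for each $u$ separately, but not the dependence between different quantile levels.

**Theorem 3.1.** *Let $T\ge3$.*

(i) *If $N_{T-2}(z_{\le T-2},\nu)$ agrees, then $\rho(z)=\rho(\tilde z)$ for all $\rho\in\mathcal R_T$.*

(ii) *For $T=3$, we have $z\sim\tilde z$ if and only if $z_1=\tilde z_1$ and $\mathcal L(z_2,q(u))$ agrees for almost every $u$.*

*Proof.* (i) By complete recourse and dual feasibility, the cost-to-go functions of (2.1) are finite and Lipschitz in the earlier decisions. By [15, Theorem 14.60] they are obtained backward in time through pointwise minimization and conditional expectation. Let $s$ and $s'$ be the contributions of $y_1,\dots,y_{T-2}$ to the equations of stages $T-1$ and $T$, and put $x=s'+\langle w_{T,1},y_{T-1}\rangle$.

The set $\{m\in\mathbb R:c_T+mw_{T,0}\in-Y_T^*\}$ is a nonempty compact interval $[\alpha,\beta]$. By linear programming duality, the optimal cost of stage $T$ is $\alpha(x-z_T)+(\beta-\alpha)(x-z_T)^+$; cf. [7, Theorem 2.4]. Its conditional expectation given $\mathcal F_{T-1}$ is $\max_{0\le r\le1}\{m_rx-Q(r)\}$, where

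$$m_r=\alpha+(\beta-\alpha)r,\qquad Q(r)=\alpha\int_0^1q(u)\,du+(\beta-\alpha)\int_0^rq(u)\,du.$$

The function $Q$ is continuous and convex. By the minimax theorem [16], the optimal cost of the last two stages is

$$V=\max_{0\le r\le1}\{\psi(r,z_{T-1}-s)+m_rs'-Q(r)\},$$

where

$$\psi(r,\zeta)=\inf\{\langle c_{T-1}+m_rw_{T,1},y\rangle:y\in Y_{T-1},\ \langle w_{T-1,0},y\rangle=\zeta\}.$$

By duality and dual feasibility, there is a nonempty interval $[r_0,r_1]\subseteq[0,1]$, independent of $\zeta$, on which $\psi(\cdot,\zeta)$ is finite, concave, and piecewise linear. On the rest of $[0,1]$ it equals $-\infty$.

The maximum of an absolutely continuous concave function on an interval is its initial value plus the integral of the positive part of its derivative. Therefore

$$
\begin{aligned}
V={}&\psi(r_0,z_{T-1}-s)+m_{r_0}s'-Q(r_0)\\
&+\int_{r_0}^{r_1}\big(\partial_r\psi(u,z_{T-1}-s)+(\beta-\alpha)(s'-q(u))\big)^+du .
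\end{aligned}
$$

This has the form $\int_0^1F(s,s';z_{T-1},u,q(u))\,du$, with a function $F$ of linear growth that depends only on $\rho$. Hence $\mathbb E[V|\mathcal F_{T-2}]=\int F(s,s';\cdot)\,d\nu$.

Put $\pi_{T-2}=(z_{\le T-2},\nu)$ and $\pi_t=\mathcal L(\pi_{t+1}|\mathcal F_t)$ for $t<T-2$. Note that $z_t$ is a function of $\pi_t$. By backward induction, the expected cost after stage $t$ is a function of $y_1,\dots,y_t$ and $\pi_t$, and this function does not depend on the process. So $\rho(z)$ is a function of $\pi_1$, which agrees by assumption.

(ii) Sufficiency follows from (i). For necessity, let

$$\tau_u(y)=uy^++(1-u)y^-.$$

The minimizers of $\mathbb E[\tau_u(z_3-\cdot)|\mathcal F_2]$ are the conditional $u$-quantiles. Since $q$ has at most countably many jumps, Fubini's theorem shows that for almost every $u$ the minimizer is a.s. unique. For such $u$, (2.3) and Corollary 2.7 show that $q(u)$ is $2$-matched. Now apply Lemma 2.5(iii). ∎

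*Example 3.2.* Let $T\ge3$, let $\mathcal F_{T-2}$ be trivial, and let all values before time $T$ be zero. At time $T-1$ one of two equally likely nodes is reached, and each has two equally likely successors with the following final values.

| | first node | second node |
|---|---|---|
| $z_T$ | $-3,\ 3$ | $-1,\ 1$ |
| $\tilde z_T$ | $-3,\ 1$ | $-1,\ 3$ |

In both trees, $q(u)$ is uniform on $\{-3,-1\}$ for $u\le\frac12$ and on $\{1,3\}$ for $u>\frac12$. Hence every $\rho\in\mathcal R_T$ takes the same value on both. However, $z$ is a martingale and $\tilde z$ is not.

The coherent risk measure $\sup_\vartheta\mathbb E[-z_\vartheta]$, with $\vartheta$ ranging over stopping times (cf. [1]), takes the values $0$ and $\frac12$. So it is neither a limit nor any other function of members of $\mathcal R_T$.

The example relies on information that is not visible in the path. The next result, an analogue of the one for optimal stopping in [2], shows that this is necessary.

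**Proposition 3.3.** *Let $z\sim\tilde z$ and $\mathcal F_t=\sigma(z_{\le t})$ for all $t$, with no assumption on the filtration of $\tilde z$. Then $N_{T-1}(z)$ agrees.*

*Proof.* By Lemma 2.5(iii), $\mathcal L(z)$ agrees. Fix $t<T$, $u\in(0,1)$, and $\beta\in\mathbb R^T$ with $\beta_T\ne0$. Take $s=0$, $\sigma_r=0$ for $r\le t$, and $\sigma_r=\tau_u(\langle\beta,\cdot\rangle)$ for $r>t$. As in the proof of Lemma 2.5(iii),

$$J=\inf_{x\in L_1(\mathcal F_t)}\mathbb E\,\tau_u(\langle\beta,z\rangle-x).$$

Write $\mathcal L(z|\mathcal F_t)=K_t(z_{\le t})$. The infimum is attained at $h(z_{\le t})$, the lower $u$-quantile of $\langle\beta,\cdot\rangle$ under $K_t(z_{\le t})$. Since $J$ and $\mathcal L(z)$ agree, $h(\tilde z_{\le t})$ is optimal for $\tilde z$. It is therefore a conditional $u$-quantile of $\langle\beta,\tilde z\rangle$ given $\tilde{\mathcal F}_t$.

Taking all rational $u$ and $\beta$ gives $\mathcal L(\tilde z|\tilde{\mathcal F}_t)=K_t(\tilde z_{\le t})$ a.s. Hence the iterated conditional laws are the same functions of the path for both processes. ∎

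## 4. Earlier periods

By (2.3), each period that we give up provides one spare coordinate. We show that a fixed number of spare coordinates suffices to recover all earlier periods.

### 4.1. Scenario trees

With one spare coordinate, quantiles on the line can be replaced by the geometric quantiles of Chaudhuri [6]. Koltchinskii [12] showed that the family of all geometric quantiles determines a distribution. We need a single one that separates finitely many distributions.

Let $S\subset\mathbb R^d$ be finite, $d\ge2$. Let $\mathcal B$ be the open unit ball with the lines $\mathbb R(y-y')$ removed, for all distinct $y,y'\in S$. For $b\in\mathcal B$ put $\sigma_b(y)=|y|+\langle b,y\rangle$. We write $\mathcal P(S)$ for the probability measures on $S$.

**Lemma 4.1.** *For $b\in\mathcal B$ and $\mu\in\mathcal P(S)$, the function $x\mapsto\int\sigma_b(y-x)\,\mu(dy)$ has a unique minimizer $q_b(\mu)$, which is continuous in $\mu$. For every finite set $M\subseteq\mathcal P(S)$ there is $b\in\mathcal B$ such that $q_b$ is injective on $M$.*

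*Proof.* Let $h_\mu(x)=\sum_y\mu(y)|x-y|$. Minimizers exist by coercivity and are characterized by $b\in\partial h_\mu(x)$.

Suppose there is a segment of minimizers. Each summand of $h_\mu$ is affine on it, so the support of $\mu$ lies on the line through the segment. At a point of the segment outside $S$, $b=\nabla h_\mu(x)$ is parallel to that line, and $|b|=1$ if $\mu$ is a point mass. This contradicts $b\in\mathcal B$. Continuity follows from uniqueness and uniform coercivity.

Now suppose $q_b(\mu)=q_b(\mu')=x$ for distinct $\mu,\mu'\in M$. If $x\notin S$, then $x$ is a zero of $\nabla h_\mu-\nabla h_{\mu'}$. This map is real analytic on the connected set $\mathbb R^d\setminus S$. It is not identically zero, since it has no limit at a point $y$ with $\mu(y)\ne\mu'(y)$. Its zero set is therefore a Lebesgue null set. So is the image of that set under $\nabla h_\mu$, and this image contains $b$.

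If $x\in S$, we may assume $\mu(x)<1$. Then $b$ lies in $\partial h_\mu(x)$, a closed ball of radius $\mu(x)$ inside the closed unit ball. Such a ball meets the unit sphere in at most one point. As $d\ge2$, finitely many such balls leave a nonempty open part of the unit ball uncovered. Almost every $b$ in that part has the required property. ∎

**Theorem 4.2.** *Let $T\ge3$, let $z$ be a scenario tree, and let $\tilde z$ be an arbitrary process. If $z\sim\tilde z$, the nested distributions of the first $T-1$ periods coincide. The number $T-1$ cannot be replaced by $T$.*

*Proof.* The last assertion is Example 3.2. For the first, by (2.3) it suffices to prove the following claim: if $t\ge2$ and $\eta$ is $t$-matched with values in $\mathbb R^m$, $m\ge1$, then $N_{t-1}(z_{\le t},\eta)$ agrees.

For $t=2$ this is Lemma 2.5(iii). Let $t\ge3$. By the same lemma, $(z_t,\eta)$ and its counterpart take their values in one finite set $S\subset\mathbb R^{m+1}$. Put $\mu=\mathcal L(z_t,\eta\,|\,\mathcal F_{t-1})$. For each $b\in\mathcal B$, Corollary 2.7 shows that $q_b(\mu)$ is $(t-1)$-matched. By induction,

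$$N_{t-2}(z_{\le t-1},q_b(\mu))\ \text{ agrees.}\tag{4.1}$$

We now count atoms, in the spirit of Heppes's work on projections [10]. By (4.1), the support of $\mathcal L(q_b(\tilde\mu))$ has at most $\#\Omega$ points. If the support of $\mathcal L(\tilde\mu)$ contained $\#\Omega+1$ points, a continuous $q_b$ that is injective on them would contradict this. So that support is finite.

Choose $q_b$ injective on the union of the supports of $\mathcal L(\mu)$ and $\mathcal L(\tilde\mu)$. Then (4.1) shows that $N_{t-2}(z_{\le t-1},\mu)$ agrees, which proves the claim. ∎

### 4.2. General processes

Without finiteness, a continuous finite-dimensional statistic cannot in general be injective on the conditional laws. Nevertheless, the loss remains bounded.

**Theorem 4.3.** *Let $T\ge13$, and let $z,\tilde z$ be arbitrary processes with $z\sim\tilde z$. Then the nested distributions of the first $T-11$ periods coincide.*

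The proof has two ingredients. We first show that certain families of two-dimensional statistics can take the place of one injective statistic. We then realize these statistics with a number of coordinates that does not grow with the horizon.

#### 4.2.1. Determining families

Let $\Phi$ be a family of Borel maps from a Polish space $E$ to Polish spaces. We call it *determining* if, for every $k$, a finite signed measure on $E^k$ vanishes whenever its images under all maps $\phi\times\dots\times\phi$, $\phi\in\Phi$, vanish. Note that the same $\phi$ acts on all $k$ factors.

**Lemma 4.4.** *If $\Phi$ is determining and $N_t(\eta,\phi(\xi))$ agrees for all $\phi\in\Phi$, then $N_t(\eta,\xi)$ agrees.*

*Proof.* The maps $\mathrm{id}\times\phi$ are determining on $E'\times E$. To see this for a signed measure $\nu$, apply the definition to $\nu(C\times\cdot)$ for Borel sets $C\subseteq(E')^k$.

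The image measure maps $\phi_\#$ are determining on $\mathcal P(E)$. Indeed, let $\nu$ be a signed measure on $\mathcal P(E)^k$ whose images vanish. For each $n$, the measure $\int\mu_1^{\otimes n}\otimes\dots\otimes\mu_k^{\otimes n}\,d\nu$ on $E^{kn}$ has vanishing images under $\Phi$, so it is zero. Thus $\nu$ annihilates all polynomials in the functions $\int\gamma\,d\mu_j$ with $\gamma$ bounded and continuous. By the monotone class theorem, $\nu=0$.

Iterating, the maps $N_t(\eta,\xi)\mapsto N_t(\eta,\phi(\xi))$ form a determining family. In particular, they separate points. ∎

**Lemma 4.5.** *The following families are determining.*

(i) *On $\mathcal P(E)$, the maps $\mu\mapsto(A,B)$ with $A=\int\gamma_0\,d\mu$ and $B=\int\gamma(e,A)\,\mu(de)$, where $\gamma_0$ and $\gamma$ are bounded Borel functions.*

(ii) *On $\mathbb R^3$, the maps $y\mapsto(A,B)$ with $A=\langle\alpha,y\rangle$ and $B=y_1+v(A)y_3$, where $\alpha\in\mathbb R^3$ and $v$ is a Borel function.*

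*Proof.* Let $X$ be the underlying space. In case (i), let $\mathcal V$ be the space of functions $\mu\mapsto\int\gamma\,d\mu$ with $\gamma$ bounded and continuous. In case (ii), let it be the space of linear forms. In both cases, a finite signed measure on $X^r$ is determined by the integrals of $\exp(\mathrm i\sum_jb_j(x_j))$, $b_j\in\mathcal V$.

Let $\nu$ be a signed measure on $X^k$ whose images vanish. Choose $A\in\mathcal V$, with $\alpha_2\ne0$ in case (ii). Choose also disjoint open intervals $I_1,\dots,I_r$, a surjection $\iota:\{1,\dots,k\}\to\{1,\dots,r\}$, and indices $l_j\in\iota^{-1}(j)$. Put

$$O=\{x\in X^k:A(x_l)\in I_{\iota(l)}\text{ for all }l\}.$$

We claim that

$$\int_O\exp\Big(\mathrm i\sum_{j=1}^rb_j(x_{l_j})\Big)\,d\nu=0\qquad(b_1,\dots,b_r\in\mathcal V).\tag{4.2}$$

In case (i), $\gamma$ can be chosen so that $B=b_j$ on $\{A\in I_j\}$ for every $j$. The integrand, including the indicator of $O$, is then a function of the pairs $(A(x_l),B(x_l))$. In case (ii), take $v$ equal to a constant $v_j$ on $I_j$. This gives (4.2) for $b_j=c_jA+c_j'(y_1+v_jy_3)$ with arbitrary real $c_j,c_j',v_j$. These forms are dense in $\mathcal V$ because $\alpha_2\neq0$.

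Let $D_r$ be the set of tuples with exactly $r$ distinct entries. We show $|\nu|(D_r)=0$ for $r=k,\dots,1$. Suppose this is known for all larger $r$. Then the restriction of $\nu$ to $O$ is concentrated on tuples with $x_l=x_{l_{\iota(l)}}$ for all $l$, so it vanishes by (4.2).

Any $r$ distinct points are separated by some admissible $A$, since a real vector space is not a finite union of proper subspaces. Hence the open sets $O$ cover $D_r$. Countably many of them suffice, and $|\nu|(D_r)=0$ follows. ∎

#### 4.2.2. Realizing the statistics

Let $\xi$ take values in a Polish space; it need not be $\mathcal F_t$-measurable. We write $\xi\in\mathsf M(t,g,p)$ if $f_{\phi(\xi)}$ is $(t,p)$-matched for every Borel map $\phi$ with finitely many values and every family $(f_i)$ of finite nonnegative polyhedral convex functions on $\mathbb R^g$. Thus arbitrary convex costs depending on $\xi$ are available in $g$ coordinates, while $p$ further coordinates are held at zero.

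**Lemma 4.6.** *To verify $\xi\in\mathsf M(t,g,p)$, it suffices to consider families with bounded differences $f_i-f_j$, and maps $\phi$ whose level sets lie in a fixed algebra generating the Borel sets. The class $\mathsf M(t,g,p)$ is closed under Borel maps and under a.s. convergence.*

*Proof.* For large fixed $L$, the functions $\max\{f_i(x),L(\|x\|_\infty-R)\}$ coincide outside a bounded set, and they decrease to $f_i$ as $R\to\infty$. So we may assume $|f_i-f_j|\le C$.

Changing the index on an event of probability $\varepsilon$ then changes (2.2) by at most $C\varepsilon$. Every $\phi$ can be approximated in the measure $\mathcal L(\xi)+\mathcal L(\tilde\xi)$ by maps with level sets in the algebra. This proves the first assertion.

Closedness under Borel maps is immediate. If $\xi_k\to\xi$ a.s., use the algebra of sets whose boundary is null for $\mathcal L(\xi)+\mathcal L(\tilde\xi)$. Then a.s. $\phi(\xi_k)=\phi(\xi)$ for large $k$. ∎

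**Lemma 4.7.** *Let $W_0,\dots,W_k$ be cost functions, and let $\Lambda_0=0,\Lambda_1,\dots,\Lambda_k$ be integrable random variables. If $\max_i\{W_i+\Gamma\Lambda_i\}$ is $(t,p)$-matched for all $\Gamma>0$, so is $\max_{i\in I}W_i$, where $I=\arg\max_i\Lambda_i$.*

*Proof.* As $\Gamma\to\infty$, the function $\max_i\{W_i+\Gamma\Lambda_i\}-\Gamma\max_i\Lambda_i$ decreases to $\max_{i\in I}W_i$. So the value (2.2) equals $\Gamma\,\mathbb E\max_i\Lambda_i$, plus the value for $\max_{i\in I}W_i$, plus $o(1)$. Both coefficients of this expansion must agree. ∎

Given break points $\theta_1<\dots<\theta_k$, we put

$$[u]=\#\{j:\theta_j<u\},\qquad\lambda_i(u,h)=\sum_{j\le i}(u-\theta_jh)\quad(i=0,\dots,k).\tag{4.3}$$

If $h>0$ and $u/h$ is not a break point, then $\lambda_i(u,h)$ is maximal only for $i=[u/h]$.

**Proposition 4.8.** *Let $\xi\in\mathsf M(t,g,p)$ with $g\ge1$.*

(a) *For $\alpha\in\mathbb R^t$, we have $(\xi,\langle\alpha,z_{\le t}\rangle)\in\mathsf M(t,g-1,p)$.*

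(b) *For bounded Borel $\gamma$, we have $(\xi,\mathbb E[\gamma(\xi)|\mathcal F_t])\in\mathsf M(t,g-1,p+1)$.*

*Proof.* Approximate $\xi$ pointwise, and $\gamma(\xi)$ uniformly, by Borel functions of $\xi$ with finitely many values. By Lemma 4.6 we may then assume that $\xi$ has finitely many values.

Let $U$ denote the new real variable. By the same lemma, it suffices to treat costs $f_{\xi,[U]}$ on $\mathbb R^{g-1}$, where the break points $\theta_j$ are not atoms of $U$ or $\tilde U$. For $\Gamma>0$ let

$$F(x,u)=\max_i\{f_{\xi,i}(x)+\Gamma\lambda_i(u,1)\}.$$

(a) By assumption, $F$ is $(t,p)$-matched. Substitute $u=U$ using Lemma 2.5(i), and apply Lemma 4.7.

(b) Here we form the $\lambda_i$ in $F$ with the break points $j-\frac12$ instead of $\theta_j$. Let $\Theta$ be convex and piecewise linear, with kinks at $0,1,\dots,k$ and slopes $\theta_0<\theta_1<\dots<\theta_{k+1}$, where $\theta_0<\min\gamma$ and $\theta_{k+1}>\max\gamma$. Add a constant so that $\Theta(u)\ge\gamma(\xi)u$ for all $u$. By assumption,

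$$F(x,u)+\kappa(\Theta(u)-\gamma(\xi)u)$$

is $(t,p)$-matched. The conditional expectation of the bracket given $\mathcal F_t$ is $G(u)=\Theta(u)-Uu$, whose unique minimizer is $[U]$.

For $J\in\mathcal J(t,g+p)$ and $\varepsilon>0$, apply Lemma 2.6 to

$$\Psi(u)=\inf_x\{J(x,\varepsilon u,0)+\mathbb EF(x,u)\}.$$

It follows that $\Psi([U])$ agrees. Letting $\varepsilon\to0$ shows that $F(\cdot,[U])$ is $(t,p+1)$-matched. Lemma 4.7 completes the proof. ∎

Both operations use up one of the $g$ coordinates. The next result makes the coordinates held at zero available again.

**Proposition 4.9.** *Let $t\ge2$ and $\zeta=\langle\beta,z_{\le t-1}\rangle$ with $\beta\in\mathbb R^{t-1}$.*

(a) *If $\ell$ is a real random variable with finitely many values and $(\ell,0,\dots,0)\in\mathbb R^m$ is $t$-matched, then $(\ell,\zeta+\ell z_t)\in\mathsf M(t-1,m-1,0)$.*

(b) *If $\xi\in\mathsf M(t,g,p)$ is $\mathcal F_t$-measurable, $g\ge1$, and $v$ is a real Borel function, then $(\xi,\zeta+v(\xi)z_t)\in\mathsf M(t-1,g+p-1,0)$.*

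*Proof.* (a) By Lemma 2.5(iii), $\sigma((z_t,\ell,0)-y)$ is $(t-1,0)$-matched for every gauge $\sigma$ on $\mathbb R^{m+1}$. For $K>0$, substitute $y=(K,-\zeta/K,x)$ and rescale the arguments of $\sigma$. This shows that

$$x\mapsto\sigma(h,u,x),\qquad h=1-z_t/K,\quad u=K\ell+\zeta,$$

is $(t-1,0)$-matched for every gauge $\sigma$. With $R=\zeta+\ell z_t$, we have

$$u/h=K\ell+R/h\qquad\text{whenever }h\ne0.\tag{4.4}$$

Fix break points $\theta_j$ that are not atoms of $R$ or $\tilde R$. Fix also a family $f_{v,i}$ on $\mathbb R^{m-1}$ with bounded differences, where $v$ runs through the values of $\ell$ and $\tilde\ell$. We must show that $f_{\ell,[R]}$ is matched.

For large $K$, the points $Kv+\theta_j$, together with the points $K(v+v')/2$ for neighboring values $v,v'$, divide the line into intervals. These are indexed, in increasing order, by the pairs $(v,i)$. Let $\lambda_{v,i}$ be the functions (4.3) for this subdivision.

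Write $f_{v,i}$ as a maximum of affine functions, including the zero function, and multiply their constant terms by $h$. This gives a gauge $\hat f_{v,i}(h,x)$ with $|\hat f_{v,i}(h,x)-f_{v,i}(x)|\le C|h-1|$. We apply Lemma 4.7 to the gauges

$$\sigma(h,u,x)=\max_{v,i}\{\hat f_{v,i}(h,x)+\Gamma\lambda_{v,i}(u,h)\}.$$

It shows that $W_K=\max_{(v,i)\in I_K}\hat f_{v,i}(h,\cdot)$ is matched, where $I_K=\arg\max\lambda_{v,i}(u,h)$. By (4.4), a.s. $I_K=\{(\ell,[R])\}$ for all large $K$. Hence

$$\mathbb E\sup_x|W_K(x)-f_{\ell,[R]}(x)|\le\frac{C\,\mathbb E|z_t|}{K}+C\,\mathbb P\big(I_K\ne\{(\ell,[R])\}\big)\longrightarrow0,$$

with $C$ independent of $K$. This proves (a).

(b) Choose Borel functions $(\xi_k,v_k)$ of $\xi$ with finitely many values that converge pointwise to $(\xi,v(\xi))$. Let $\ell_k$ be an injective real function of $(\xi_k,v_k)$ with $|\ell_k-v_k|\le1/k$.

The costs $L\|x-\ell_ke_1\|_1$ with large $L$ show that $(\ell_k,0,\dots,0)\in\mathbb R^{g+p}$ is $t$-matched. By (a), $(\xi_k,\zeta+\ell_kz_t)\in\mathsf M(t-1,g+p-1,0)$. Now let $k\to\infty$. ∎

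#### 4.2.3. Proof of Theorem 4.3

We proceed in cycles of three stages. The number of coordinates is the same after each cycle because Lemma 4.5(ii) replaces three values of the process by two statistics.

Put $z_0=0$, and let $z_{\le r}$ be empty for $r\le0$. We prove by induction on $t$ that, for $j=0,1,2$,

$$\xi\in\mathsf M(t,4+2j,6-3j)\quad\Longrightarrow\quad N_t(z_{\le t-j},\xi)\text{ agrees.}\tag{4.5}$$

For $t=1$, taking $J=0$ and constant costs shows that $\mathcal L(\xi)$ agrees, and $z_1=\tilde z_1$ by Proposition 2.3.

Let $t\ge2$ and $\mu=\mathcal L(\xi|\mathcal F_t)$. It suffices to show that $N_{t-1}(z_{\le t-j},\mu)$ agrees. Let $\phi$ be a map from Lemma 4.5(i). Then $\phi(\mu)=(A,B)$ with

$$A=\mathbb E[\gamma_0(\xi)|\mathcal F_t],\qquad B=\mathbb E[\gamma(\xi,A)|\mathcal F_t].$$

Two applications of Proposition 4.8(b) give

$$\phi(\mu)\in\mathsf M(t,2+2j,8-3j).\tag{4.6}$$

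Suppose $j\in\{1,2\}$. By Lemma 2.5(ii), $\phi(\mu)\in\mathsf M(t-1,2+2j,9-3j)$. This is the hypothesis of (4.5) for $t-1$ and $j-1$. Hence $N_{t-1}(z_{\le t-j},\phi(\mu))$ agrees for every $\phi$, and Lemma 4.4 gives the assertion.

Suppose $j=0$. Let $\psi$ be a map from Lemma 4.5(ii), so that

$$\psi(z_{t-2},z_{t-1},z_t)=(A',\,z_{t-2}+v(A')z_t)$$

with $A'$ linear in $z_{\le t}$. By (4.6) and Proposition 4.8(a), the $\mathcal F_t$-measurable variable $(\phi(\mu),A')$ belongs to $\mathsf M(t,1,8)$. By Proposition 4.9(b),

$$\big(\phi(\mu),\psi(z_{t-2},z_{t-1},z_t)\big)\in\mathsf M(t-1,8,0).$$

This is the hypothesis of (4.5) for $t-1$ and $j=2$. Hence

$$N_{t-1}\big(z_{\le t-3},\phi(\mu),\psi(z_{t-2},z_{t-1},z_t)\big)$$

agrees for all $\phi$ and $\psi$. Two applications of Lemma 4.4 show that $N_{t-1}(z_{\le t},\mu)$ agrees. This proves (4.5).

Finally, let $n=T-11$. By (2.3) and Lemma 2.2(ii), the constant vector $e_1\in\mathbb R^{11}$ is $n$-matched. Proposition 4.9(a) with $\ell=1$ and $\zeta=0$ gives $z_n\in\mathsf M(n-1,10,0)$. Six applications of Proposition 4.8(b) with $\gamma=0$ give $z_n\in\mathsf M(n-1,4,6)$. By (4.5) with $j=0$, $N_{n-1}(z_{\le n})$ agrees. ∎

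## 5. Convergence in the nested distance

The nested distance $d(z,\tilde z)$ of order one is the infimum of $\mathbb E\sum_t|z_t-\tilde z_t|$ over all bicausal couplings [14, 3]. A coupling is bicausal if, for every $t$, $\mathcal F_T$ and $\tilde{\mathcal F}_t$ are conditionally independent given $\mathcal F_t$, and likewise with the roles exchanged.

We use two facts from [3, section 3 and Theorems 1.2 and 1.7]. First, $d(z,\tilde z)=0$ if and only if the nested distributions coincide. Second, a sequence of processes has a $d$-convergent subsequence if its path laws are relatively compact in the Wasserstein distance of order one. The limit can again be taken with trivial $\mathcal F_1$, because under the isometry of [3] such processes correspond to point masses, which form a closed set.

A process of horizon $n$ is extended by *idle periods* by setting $z_t=z_n$ and $\mathcal F_t=\mathcal F_n$ for $t>n$.

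**Theorem 5.1.** *Let $z,z^1,z^2,\dots$ be processes of horizon $n\ge2$, extended by $e=11$ idle periods. Then*

$$d(z^k,z)\to0\quad\Longleftrightarrow\quad\rho(z^k)\to\rho(z)\ \text{ for all }\rho\in\mathcal C_{n+e}.$$

*One may take $e=1$ if $z$ is a scenario tree, and $e=0$ if $z$ generates its filtration. For $n\ge3$, the equivalence fails with $e=0$ for some scenario tree $z$.*

*Proof.* The implication from left to right follows the argument of [14]. By complete recourse, the recession cone of $Y_t$ contains vectors on which $\langle w_{t,0},\cdot\rangle$ equals $1$ and $-1$. Correcting a feasible policy stage by stage shows that $\rho$ is Lipschitz in $L_1$, with a constant $L$ that does not depend on the space.

Under a bicausal coupling, $\rho(z)$ is unchanged if $\mathcal F_t$ is replaced by $\mathcal F_t\otimes\tilde{\mathcal F}_t$. Indeed, if $(y_t)$ is feasible for the larger filtration, then $\mathbb E[y_t|\mathcal F_T]=\mathbb E[y_t|\mathcal F_t]$ is feasible for the smaller one and has the same cost. The same holds for $\tilde z$, so $|\rho(z)-\rho(\tilde z)|\le L\,d(z,\tilde z)$. Idle periods increase $d$ by a factor of at most $e+1$.

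Conversely, assume that all risk values converge. The class contains $-\mathbb Ez_t$ and, for $t\ge2$, the Conditional-Value-at-Risk of $z_t$ at every level [7, Example 3.11]. Let $q_k$ and $q$ be the quantile functions of $z_t^k$ and $z_t$. The convex functions $\alpha\mapsto\int_0^\alpha q_k$ then converge to $\alpha\mapsto\int_0^\alpha q$ pointwise, hence uniformly, on $[0,1]$. Therefore $q_k\to q$ almost everywhere, and

$$\int_0^1|q_k|=\int_0^1q_k-2\min_\alpha\int_0^\alpha q_k\longrightarrow\int_0^1|q|.$$

By Scheffé's lemma, $q_k\to q$ in $L_1$. So the path laws are relatively compact, and every subsequence of $(z^k)$ has a $d$-limit point $\tilde z$ of horizon $n$.

By the first part, the extensions satisfy $z\sim\tilde z$. Theorem 4.3, Theorem 4.2, or Proposition 3.3, respectively, gives $d(z,\tilde z)=0$. Hence $d(z^k,z)\to0$. The last assertion follows from Example 3.2. ∎

*Remark 5.2.* By Theorem 4.2, the trees of Example 3.2 are separated by a coherent risk measure of the form $z\mapsto\rho(z_1,\dots,z_T,z_T)$ with $\rho\in\mathcal C_{T+1}$. This is a $T$-stage linear program with two equations in the last stage. Several equations per stage are admitted in the extended polyhedral framework of Guigues and Römisch [9]. Theorem 4.2 shows that a single additional equation already suffices to separate all scenario trees with different nested distributions.

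## 6. Conclusions

Multiperiod polyhedral risk measures do not determine the nested distribution when $T\ge3$, because they cannot detect the dependence between conditional quantiles of the last period. This defect does not spread backward through the horizon. The coherent members of the class recover all but the last period of a finite scenario tree, and all but the last eleven periods of any integrable process.

With that many idle periods appended, any notion of convergence that makes all these risk measures continuous implies convergence in the nested distance. For general processes, the smallest number of lost periods that works for all horizons lies between one and eleven. Its exact value remains open.
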